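\documentclass[aps,pra,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Barren Plateaus in Every Training Cycle of Quantum Denoising Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quantum denoising diffusion probabilistic model learns an ensemble of $n$-qubit states by passing Haar-random states through parameterized circuits whose ancillas are measured. The existing barren plateau theorem for this model treats one training cycle and leaves out the effect of these measurements. We analyze the measured model in all cycles. For an arbitrary ansatz, we find the optimal bounds on the mean and variance of the target-dependent gradient. We also show that the whole landscape is flat until nearly $n$ ancillas have been measured, and that this threshold is sharp. For the hardware-efficient circuit used in the model, with uniformly random angles, we go beyond the threshold. For every depth, ancilla number and cycle, the average generated state has expected purity at most $16/2^n$. Consequently, each gradient component has expected magnitude at most $34/2^n$, and its target-dependent part has variance at most $64/4^n$, which is the optimal order. Deviations of the input from the Haar distribution contribute only exponentially suppressed terms. Finally, training from a uniform initialization with polynomially many SWAP tests leaves the expected fidelity with the target exponentially small.
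\end{abstract}

\maketitle

\section{Introduction}

Quantum generative models aim to produce new quantum states from a distribution known only through samples. The quantum denoising diffusion probabilistic model (QuDDPM) of Zhang, Xu, Chen and Zhuang~\cite{QuDDPM} divides this task into many denoising steps. Each step applies a parameterized quantum circuit (PQC) to the data and a few ancillas, and then measures the ancillas. One purpose of this division is to avoid barren plateaus (BPs), in which gradients vanish exponentially with the number of qubits~\cite{McClean}.

BPs can be caused by deep circuits~\cite{McClean}, global cost functions~\cite{Cerezo} and random input data~\cite{Thanasilp,Curse}. Nonunitary operations change this picture. Resets and nonunital noise can restore some gradients of local costs~\cite{Mele,Deshpande,Zapusek}, although many parameters may remain untrainable~\cite{Shirgure}. Sequential measured circuits of the QuDDPM type have been solved when each step is a Haar-random unitary, with results on frame potentials~\cite{HDT} and on the loss of input sensitivity~\cite{Mo}. That assumption does not describe the shallow steps of QuDDPM.

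The closest work is that of Cao, Zhang, Tao and Su~\cite{Cao}. For $m$ Haar-random inputs on $n$ data qubits, their main theorem states that the gradient of the QuDDPM loss has mean zero and
\begin{equation}\label{eq:cao}
\Var(\partial\cL)\le \frac{8}{m^4(4^n-1)},
\end{equation}
with an additive error for approximately Haar-random inputs. They then argue informally that the outputs remain approximately Haar-random, so that the BP passes to every later cycle.

Three issues remain. First, the derivation factorizes the PQC between data and ancillas, so denoising acts unitarily on the data. The actual measurements can remove entropy, and this is what allows the model to denoise. Second, the factor $m^{-4}$ is incorrect, because the last step of the proof omits a sum over $m^3$ triples of indices. Third, the extension to later cycles is unproved. We will see that a single measured step can move the ensemble a constant trace distance away from the Haar distribution, and that for some ans\"atze the later gradients are of order one.

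In this work, we address all three issues. Theorem~\ref{thm:general} replaces Eq.~\eqref{eq:cao} by an optimal bound for any ansatz and any number of measured ancillas. It also bounds the gradient at all parameter values simultaneously. Our main result, Theorem~\ref{thm:main}, proves a BP in \emph{every} cycle of the circuit used in Ref.~\cite{QuDDPM}, with constants independent of the depth, the number of ancillas and the number of cycles. Theorem~\ref{thm:train} extends the conclusion from random parameters to those reached by finite-shot training.

The key step is a bound on the entropy that repeated measurements can extract. Gullans and Huse~\cite[App.~F]{Gullans} found a related effect: a chain of Haar-random two-qubit gates, coupled at one end to a pure reservoir, has a steady state about one bit short of maximal entropy. We use the Markov chain on Pauli weights~\cite{HarrowLow} and the idea of following the endpoint of a Pauli string~\cite{Nahum,Keyserlingk}. For Haar-random gates the endpoint is itself a Markov chain. For the QuDDPM circuit it is not, and our contribution is a closed system of monotone inequalities that replaces it and is stable under ancilla resets.

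\section{Overview of Q\NoCaseChange{u}DDPM}

\subsection{Structure of QuDDPM}

The forward process scrambles the training states in $T$ steps and so provides a target set for each training cycle. The backward process starts from independent random pure states $\psi_1,\dots,\psi_m$ on $n$ data qubits, written as density matrices. Each backward step appends $a$ ancillas in the state $|0\rangle$, applies a PQC $\tilde U$, and measures and discards the ancillas. Averaged over the outcomes, this is the channel
\begin{equation}
\rho\mapsto \Tr_{\rm anc}\big[\tilde U(\rho\otimes|0\rangle\langle0|^{\otimes a})\tilde U^\dagger\big].
\end{equation}
We study the $s$-th training cycle and write $\Phi$ for the composition of the first $s$ backward steps. Set
\begin{equation}
d=2^n,\qquad r=\min\{2^{sa},d\}.
\end{equation}
In the notation of Ref.~\cite{Cao}, $n=n_{data}$, $a=n_A$, $m=|\cS|$ and $s=T-t+1$.

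The inputs may have any common distribution. With $\omega=\E\psi_1$ and $F$ the swap operator, we measure its deviation from the Haar distribution by
\begin{equation}
\varepsilon=\Big\|\omega-\frac Id\Big\|_1,\quad
\zeta=\Big\|\E\psi_1^{\otimes2}-\frac{I+F}{d(d+1)}\Big\|_1 .
\end{equation}
Both numbers vanish for Haar inputs, and both are always at most $2$.

\subsection{Quantum circuit structure}

As in Ref.~\cite{Cao}, each step has the form
\begin{equation}\label{eq:ansatz}
\tilde U=WV_L\cdots WV_1 .
\end{equation}
Here $W$ is an arbitrary fixed unitary, which may depend on the step. Each $V_l$ is a product of single-qubit Pauli rotations $R_P(\theta)=e^{-i\theta P/2}$, and each rotation has its own angle. We collect the $p$ angles of all $s$ steps in $\bm\theta$.

The \emph{standard circuit} is the hardware-efficient ansatz of Ref.~\cite{QuDDPM} on an open chain of $M=n+a$ qubits, with the $a\ge1$ ancillas at sites $n+1,\dots,M$:
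\begin{equation}\label{eq:hea}
\begin{split}
V_l&=\bigotimes_{x=1}^{M}R_Y(\beta_{l,x})R_X(\alpha_{l,x}),\\
W&=\prod_{x=1}^{M-1}{\rm CZ}_{x,x+1}.
\end{split}
\end{equation}
The opposite order of the rotations is equivalent, by conjugation with phase gates.

\subsection{Loss function}

The loss is the maximum mean discrepancy between the generated set $\tilde\cS$ and the target set $\cS'$, namely $\bar F(\tilde\cS,\tilde\cS)+\bar F(\cS',\cS')-2\bar F(\tilde\cS,\cS')$, where $\bar F$ is the mean pairwise fidelity. The target set is arbitrary but fixed, and $\sigma$ denotes its average state. Different samples have independent measurement outcomes. Averaging over these outcomes gives
\begin{equation}
\cL=\frac1m+\Tr\sigma^2+G-2C,
\end{equation}
where
\begin{equation}
\begin{split}
G&=\frac1{m^2}\sum_{i\ne j}\Tr[\Phi(\psi_i)\Phi(\psi_j)],\\
C&=\frac1m\sum_i\Tr[\sigma\Phi(\psi_i)].
\end{split}
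\end{equation}
We write $\cL^\times=-2C$. This is the only term through which the target affects the gradient. If $\Phi$ is unitary, for example when $a=0$, then $G$ is constant and $\partial\cL=\partial\cL^\times$ is the gradient studied in Ref.~\cite{Cao}.

\section{The barren plateau phenomenon with measured ancillas}

Let $\partial=\partial_k$ be the derivative with respect to any one angle, and let $\Phi_\pm$ be the channel with that angle shifted by $\pm\pi/2$. The parameter-shift identity $\partial\Phi=(\Phi_+-\Phi_-)/2$ gives
\begin{equation}\label{eq:grad}
\begin{split}
\partial\cL^\times&=C_--C_+,\\
\partial\cL&=\Big(1-\frac1m\Big)(G_+-G_-)+C_--C_+ .
\end{split}
\end{equation}
Here $C_\pm$ is the average of $\Tr[\sigma\Phi_\pm(\psi_i)]$ over $i$, and $G_\pm$ is the average of $\Tr[\Phi_\pm(\psi_i)\Phi(\psi_j)]$ over $i\ne j$. We put $G_\pm=0$ if $m=1$. All four quantities lie in $[0,1]$.

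Two lemmas control these overlaps. They are proved in Appendices~\ref{ap:lem1} and~\ref{ap:lem2}. The first collects elementary estimates.

\begin{lem}\label{lem:1}
{\rm(i)} If $O$ is Hermitian and $\|O\|\le1$, then $|\E\Tr(O\psi_1)-\Tr O/d|\le\varepsilon$ and
\begin{equation}
\Var\Tr(O\psi_1)\le\frac{\|O\|_2^2}{d(d+1)}+4\zeta .
\end{equation}
{\rm(ii)} For every $\bm\theta$ and every state $\tau$, the operator $E=\Phi^\dagger(\tau)$ satisfies $0\le E\le I$ and $\Tr E\le r$. For Haar-random $\psi$,
\begin{equation}\label{eq:mgf}
\E\exp\big[\tfrac d2\Tr(E\psi)\big]\le e^{r}.
\end{equation}
\end{lem}

The second is the main technical result.

\begin{lem}\label{lem:2}
Consider the standard circuit with independent angles uniform on $[0,2\pi)$. Let $\omega$ be any state, $\varepsilon=\|\omega-I/d\|_1$, and $\kappa_s=\varepsilon^2e^{-s/2100}$. For all $n,a,L,s\ge1$,
\begin{equation}\label{eq:purity}
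\E_{\bm\theta}\Tr[\Phi(\omega)^2]\le\frac{16}{2^n}+\kappa_s .
\end{equation}
\end{lem}

We begin with the setting of Ref.~\cite{Cao}, in which the ansatz is arbitrary and only the inputs are random.

\begin{thm}\label{thm:general}
Consider any ansatz of the form~\eqref{eq:ansatz}, with $a\ge0$ and $s\ge1$.

{\rm(a)} For every fixed $\bm\theta$,
\begin{gather}
|\E\,\partial\cL^\times|\le\frac rd+\varepsilon,\label{eq:mean}\\
\Var(\partial\cL^\times)\le\frac{2r}{m\,d(d+1)}+\frac{4\zeta}m.\label{eq:var}
\end{gather}
For Haar inputs, also $\Var(\partial\cL)\le20r/[m\,d(d+1)]$, and $\E\,\partial\cL=0$ if $a=0$.

{\rm(b)} For Haar inputs and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sup}
\sup_{\bm\theta,k}|\partial_k\cL|\le\frac{8r}{d}+\frac{16\,[\,p\ln(13p)+\ln(4p/\delta)\,]}{m\,d}.
\end{equation}

{\rm(c)} For Haar inputs, Eq.~\eqref{eq:var} is attained by some ansatz and target whenever $sa<n$, and Eq.~\eqref{eq:mean} is attained whenever $1\le sa\le n$. In both examples $\partial\cL=\partial\cL^\times$.
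\end{thm}

\begin{proofsketch}
Each overlap in Eq.~\eqref{eq:grad} is linear in each input, with a coefficient operator of trace at most $r$. Lemma~\ref{lem:1}(i) then gives the moments. Equation~\eqref{eq:mgf} gives exponential tails, which allow a union bound over a grid of angles. Equality holds when $W$ shifts the ancillas into the data register. The full proof is in Appendix~\ref{ap:general}.
\end{proofsketch}

For $a=0$, the largest possible variance is exactly $2/[m\,d(d+1)]$. This exceeds the right side of Eq.~\eqref{eq:cao} whenever $m,n\ge2$. Thus the rate $4^{-n}$ of Ref.~\cite{Cao} is correct for unitary denoising, but the correct dependence on the sample size is $1/m$.

With measurements, each ancilla can double the worst-case mean and variance. If $p$ is polynomial in $n$ and $sa\le(1-c)n$ for some $c>0$, part (b) makes the entire landscape exponentially flat. No initialization helps in these cycles, and neither does training the earlier steps on the same samples. At $sa=n$, part (c) gives a gradient equal to $1$. A statement about later cycles must therefore use further information about the circuit or its angles. This is the content of our main theorem.

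\begin{thm}\label{thm:main}
Consider the standard circuit with independent uniform angles, and take expectations over both angles and inputs. For all $n,a,L,s,m\ge1$, every target and every angle,
\begin{gather}
\E\,\partial\cL=\E\,\partial\cL^\times=0,\\
\Var(\partial\cL^\times)\le\frac{64}{4^n}+\frac4{2^n}\Big(\kappa_s+\frac{4\zeta}m\Big),\label{eq:mainvar}\\
\tfrac12\Var(\partial\cL)\le\E|\partial\cL|\le\frac{34}{2^n}+2\kappa_s.\label{eq:mainabs}
\end{gather}
For Haar inputs $\kappa_s=\zeta=0$.

The order $4^{-n}$ is optimal. For $n\ge2$, $a=1$, $L=2$ and all $s,m$, there are a target and an angle of step $s$ with $\Var(\partial\cL^\times)\ge4^{-n-1}$.
\end{thm}

\begin{proofsketch}
The mean vanishes by periodicity. The other bounds follow from Lemma~\ref{lem:2}.
\begin{itemize}
\item \textbf{Variance:} The last rotation layer makes the Pauli coefficients of the output uncorrelated. For Haar inputs, Lemma~\ref{lem:2} says that the nonidentity coefficients of $\Phi(\omega)$ have total mean square at most $15$. Each enters $C$ with a factor of at most $1/d$.
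\item \textbf{Full gradient:} In Eq.~\eqref{eq:grad}, $C_\pm$ have mean $1/d$, as is usual for a global cost~\cite{Cerezo}. The means of $G_\pm$ are bounded by the expected purity.
\end{itemize}
The full proof is in Appendix~\ref{ap:main}.
\end{proofsketch}

Theorem~\ref{thm:main} also clarifies the role of Haar-random inputs. The variance in Eq.~\eqref{eq:mainvar} is $O(2^{-n})$ for \emph{every} input distribution. The full gradient has expected magnitude $O(2^{-n})$ for every input distribution once $s$ exceeds a constant multiple of $n$. Moreover, the generated states need not stay close to Haar-random. In the example of Appendix~\ref{ap:main}, $\E\|\Phi(\omega)-I/d\|_1^2\ge1/16$ after every step. The property that persists, and sustains the BP, is low purity.

\section{Consequences for the whole training process}

Theorem~\ref{thm:main} concerns random angles, whereas the earlier steps of QuDDPM have already been trained. We now show that finite-shot training does not change the conclusion. The principle that concentrated measurement outcomes reduce training to a random walk is due to Aghaei Saem \emph{et al.}~\cite{Saem}. The step-by-step comparison in our proof is standard; see, for example, Ref.~\cite{Abbe}. The new ingredient is Lemma~\ref{lem:2}.

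A \emph{training run} starts from uniformly random angles $\bm\theta^0$ for all $T$ steps and has $J$ rounds. In round $j$, the optimizer chooses a cycle $s_j$, a displacement $\bm\Delta_j$ and $m$ target states. These choices may depend on the training data, on private randomness independent of $\bm\theta^0$ and the inputs, and on all earlier test outcomes. The device runs $s_j$ steps at the angles $\bm\theta^0+\bm\Delta_j$, with new ancilla outcomes. It returns $q$ SWAP-test outcomes for each pair of distinct generated samples and each generated--target pair. The $q$ tests may use independent runs or copies of the same post-measurement states. At the end, the optimizer chooses a final displacement in the same way, giving the trained angles $\bm\theta^*$.

This description includes cycle-by-cycle gradient descent, Adam and simultaneous-perturbation methods. It allows any loss computed from the estimated fidelities, including the Wasserstein and higher-order losses of Refs.~\cite{QuDDPM,Yao}.

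\begin{thm}\label{thm:train}
Consider the standard circuit with Haar inputs and any $T,L,a\ge1$. Fix the training data and put
\begin{equation}
\eta=7Jm^2\sqrt q\,/\,2^n .
\end{equation}
In every training run, the law of $\bm\theta^*$ is within total variation distance $\eta$ of the uniform law. The expected overlap of the trained model's output with any fixed state is at most $2^{-n}+\eta$.

If the model has $p$ angles in total, then for every $g>0$ the probability that some $|\partial_k\cL|$ exceeds $g$ at one of the $J$ visited points is at most $\eta+34Jp/(2^ng)$.
\end{thm}

The proof is in Appendix~\ref{ap:train}. In particular, reaching constant fidelity with polynomial $J$ and $m$ requires $q\ge4^n/{\rm poly}(n)$.

\section{Conclusion and Discussion}

We have extended the BP theorem for QuDDPM from one unitary step to the whole measured backward process. For a general ansatz, the number of measured ancillas controls the gradient, with a sharp threshold at $n$. For the standard circuit with random angles, the plateau persists through arbitrarily many cycles and survives finite-shot training.

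These results have limits. In late cycles we bound the variance of the target-independent term $\partial G$ only by $O(2^{-n})$, although its expected magnitude is also $O(2^{-n})$. We do not know whether its variance is $O(4^{-n})$. Theorems~\ref{thm:main} and~\ref{thm:train} assume uniform initialization and ancillas at one end of a chain. Theorem~\ref{thm:train} does not cover optimizers that use the absolute angles, as weight decay does, or that use exact simulation or the ancilla records. We make no claim about the modified architecture proposed in Ref.~\cite{Cao}.

Finally, the example in Theorem~\ref{thm:general}(c) removes entropy at the maximal rate by moving fresh qubits through the register. It would be interesting to know whether this mechanism, combined with a local loss, yields a scalable quantum diffusion model.

\clearpage
\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:1}}\label{ap:lem1}

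(i) The bound on the mean is H\"older's inequality. Put $O_0=O-(\Tr O/d)I$. For Haar-random $\psi$ and any Hermitian $O$,
\begin{equation}\label{eq:haarvar}
\Var\Tr(O\psi)=\Tr\Big[O_0^{\otimes2}\frac{I+F}{d(d+1)}\Big]=\frac{\|O_0\|_2^2}{d(d+1)}\le\frac{\|O\|_2^2}{d(d+1)} .
\end{equation}
For a general input distribution, the variance is at most $\Tr[O_0^{\otimes2}\,\E\psi_1^{\otimes2}]$. This differs from its Haar value by at most $\|O_0\|^2\zeta\le4\zeta$.

(ii) The map $\Phi^\dagger$ is positive and unital, so $0\le E\le I$ and $\Tr E\le d$. The channel $\Phi$ has $2^{sa}$ Kraus operators $K_z$, one for each measurement record, and each has norm at most $1$. Hence $\Tr E=\sum_z\Tr(\tau K_zK_z^\dagger)\le2^{sa}$.

Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^d$. Its direction is Haar-random and independent of its length, and $\E\|\xi\|^2=d$. Let $e_j\in[0,1]$ be the eigenvalues of $E$. Jensen's inequality, applied to $\|\xi\|^2$, gives
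\begin{equation}
\E e^{\frac d2\Tr(E\psi)}\le\E e^{\frac12\langle\xi|E|\xi\rangle}=\prod_j\frac1{1-e_j/2}\le e^{\sum_je_j}\le e^r .
\end{equation}
\qed

\section{Proof of Lemma~\ref{lem:2}}\label{ap:lem2}

\textbf{Step 1: Pauli weights.} For a random state $\varrho$ and a Pauli string $P$, let $w(P)=\E[\Tr(\varrho P)^2]$. The identity has weight $1$. For a state on the data qubits,
\begin{equation}\label{eq:parseval}
\E\Tr\varrho^2=\frac1d\Big(1+\sum_{P\ne I}w(P)\Big).
\end{equation}

A rotation $R_X$ with a fresh uniform angle replaces the weights of two strings that differ only by $Y\leftrightarrow Z$ at its site by their average. This holds because $\E\cos^2=\E\sin^2=1/2$ and $\E\sin\cos=0$. The other weights are unchanged. The rotation $R_Y$ does the same for $X\leftrightarrow Z$. A rotation layer therefore transports weight as a Markov chain that updates the sites independently, according to
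\begin{equation}\label{eq:chain}
I\to I,\qquad X\to\tfrac12X+\tfrac12Z,\qquad Y,Z\to\tfrac14X+\tfrac12Y+\tfrac14Z .
\end{equation}
Call a site \emph{active} if it carries $X$ or $Y$ after the rotations. Whatever the initial string, a site is active with probability at most $3/4$. It carries a specified one of $X,Y$ with probability at most $1/2$.

The CZ layer then permutes the strings up to sign. It multiplies each site by $Z$ once for every active neighbor. In particular, an active site remains $X$ or $Y$, and an inactive site remains $I$ or $Z$.

\medskip
\textbf{Step 2: Monotone inequalities for one layer.} The \emph{endpoint} of a string $P\ne I$ is the largest $x$ with $P_x\ne I$, and its \emph{label} is $P_x$. Let $N_x$ be the total weight of nonidentity strings with endpoint at most $x$. Let $B_x$ be $N_{x-1}$ plus the weight of strings with endpoint $x$ and label $X$. Put $N_x=B_x=0$ for $x\le0$. Primes denote the values after one layer $WV_l$. We claim that
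\begin{align}
N'_x&\le\tfrac12N_{x-1}+\tfrac18B_x+\tfrac3{16}(B_{x+1}+N_{x+1}) &&(1\le x<M),\label{eq:r1}\\
B'_x&\le\tfrac12N_{x-2}+\tfrac18(B_{x-1}+B_x+B_{x+1}+N_{x+1}) &&(1\le x<M),\label{eq:r2}\\
B'_M&\le\tfrac38N_{M-2}+\tfrac58N_M,\qquad N'_M=N_M.\label{eq:r3}
\end{align}

Fix a string with endpoint $y$, and let $z$ be the probability that the rotations turn its label into $Z$. Thus $z=1/2$ for label $X$, and $z=1/4$ otherwise. Step 1 gives the following facts.
\begin{itemize}
\item If $y<M$ and site $y$ is active, the new endpoint is $y+1$ and the new label is $Z$. This has probability $1-z$. If $y=M$ and site $M$ is active, the endpoint stays at $M$.
\item If site $y$ becomes $Z$ and site $y-1$ is active, the new endpoint is $y-1$. This has probability at most $3z/4$.
\item In the preceding case, the new label is $X$ only if the rotations give site $y-1$ a particular one of $X,Y$. Which one is required depends only on whether site $y-2$ is active. By independence of the sites, the probability of endpoint $y-1$ with label $X$ is at most $z/2$.
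\item If site $y$ becomes $Z$ and site $y-1$ is inactive or absent, the endpoint stays at $y$ with label $Z$.
\end{itemize}

Now fix $x<M$. The table lists upper bounds on the probability that a string is counted in $N'_x$ or $B'_x$, according to its old endpoint and label. It also lists the coefficient of that string's weight on the right sides of Eqs.~\eqref{eq:r1} and~\eqref{eq:r2}. The symbol $\ast$ stands for $Y$ or $Z$.
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccccc}
&(x-1,X)&(x-1,\ast)&(x,X)&(x,\ast)&(x+1,X)&(x+1,\ast)\\ \hline
\text{probability bound for }N'_x&1&1&1/2&1/4&3/8&3/16\\
\text{coefficient in Eq.~\eqref{eq:r1}}&1&1&1/2&3/8&3/8&3/16\\ \hline
\text{probability bound for }B'_x&1/2&1/4&3/8&3/16&1/4&1/8\\
\text{coefficient in Eq.~\eqref{eq:r2}}&1/2&3/8&3/8&1/4&1/4&1/8
\end{array}
\end{equation*}
Strings with endpoint at most $x-2$ have coefficient $1$ in both inequalities. Strings with endpoint at least $x+2$ are never counted. Every coefficient is at least the corresponding probability, which proves Eqs.~\eqref{eq:r1} and~\eqref{eq:r2}.

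A string is counted in $B'_M$ exactly when site $M$ ends as $I$ or $X$. For old endpoint $M-1$, this has probability $z\le1/2$. For old endpoint $M$, let $\mu\le3/4$ be the probability that site $M-1$ is active. The rotations must give site $M$ the letter $X$ if its neighbor is inactive, and $Y$ or $Z$ if its neighbor is active. The probability is $(1-\mu)/2+\mu/2=1/2$ for old label $X$. For the other labels it is $(1-\mu)/4+3\mu/4\le5/8$. Hence $B'_M\le N_{M-2}+\frac58(N_M-N_{M-2})$. Finally, a layer conserves the total nonidentity weight. This proves Eq.~\eqref{eq:r3}.

\medskip
\textbf{Step 3: Profiles preserved by a layer.} Set
\begin{equation}
\gamma=\frac{18}{25}=0.72,\qquad b=\frac{31}{15},\qquad\lambda=\frac{197}{200}=0.985 .
\end{equation}
Say that a function $h$ \emph{dominates} at $x$ if $N_x\le h(x)$ and $B_x\le\gamma h(x)$. Substitute $N_x=y^x$ and $B_x=\gamma y^x$ in the right sides of the three inequalities \eqref{eq:r1}--\eqref{eq:r3}. The results are $f_1(y)y^x$, $f_2(y)y^x$ and $f_3(y)y^M$, where
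\begin{equation}
f_1=\frac1{2y}+\frac\gamma8+\frac{3(1+\gamma)y}{16},\qquad
f_2=\frac1{2y^2}+\frac\gamma8\Big(\frac1y+1+y\Big)+\frac y8,\qquad
f_3=\frac3{8y^2}+\frac58 .
\end{equation}
Direct evaluation gives
\begin{equation}
\begin{aligned}
f_1(2)&=\lambda, &\qquad f_2(2)&=0.69<\lambda\gamma, &\qquad f_3(2)&=0.71875<\gamma,\\
f_1(b)&<0.999<1, & f_2(b)&<0.70<\gamma, & f_3(b)&<0.713<\gamma .
\end{aligned}
\end{equation}
All coefficients in Eqs.~\eqref{eq:r1}--\eqref{eq:r3} are nonnegative. Suppose that $h(x)=u2^x+vb^x$, with $u,v\ge0$, dominates at all sites before a layer. It follows that $h$ still dominates at all sites after the layer. Moreover, $\lambda u2^x+vb^x$ then dominates at all $x<M$.

\medskip
\textbf{Step 4: One denoising step.} Fix $v=15b^{-n}$. Suppose that
\begin{equation}\label{eq:profile}
h(x)=u2^x+15\,b^{x-n}
\end{equation}
dominates at $1\le x\le n$ before the step.

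Appending the ancillas copies the weight of each data string $P$, including the identity, to all strings $P\otimes A$ with $A\in\{I,Z\}^{\otimes a}$. All other new strings have weight zero. The quantities $N_x,B_x$ with $x\le n$ are unchanged, and for $1\le j\le a$,
\begin{equation}
N_{n+j}=2^j(N_n+1)-1\le u2^{n+j}+16\cdot2^j-1,\qquad B_{n+j}=N_{n+j-1}.
\end{equation}
The numbers $y_j=16\cdot2^j-1$ satisfy $y_0=15$ and $y_{j+1}=2y_j+1\le by_j$, since $y_j\ge15$. Thus $N_{n+j}\le h(n+j)$. Also $B_{n+j}\le h(n+j-1)\le h(n+j)/2\le\gamma h(n+j)$. So $h$ dominates at all $M$ sites.

By Step 3, after the first layer the function
\begin{equation}
\tilde h(x)=\lambda u2^x+\big[v+(1-\lambda)u(2/b)^M\big]b^x
\end{equation}
dominates at all sites. Indeed, $\tilde h(x)\ge\lambda u2^x+vb^x$ and $\tilde h(M)=h(M)$. By Step 3 again, $\tilde h$ dominates after each of the remaining $L-1$ layers.

Discarding the ancillas keeps exactly the strings with endpoint at most $n$. For $x\le n<M$ we have $(2/b)^Mb^x=(30/31)^{M-x}2^x\le\frac{30}{31}2^x$. Therefore
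\begin{equation}
\tilde h(x)\le\Big(1-\frac3{6200}\Big)u2^x+15\,b^{x-n}\le e^{-1/2100}u2^x+15\,b^{x-n}.
\end{equation}
One denoising step thus preserves domination by a profile of the form~\eqref{eq:profile}, with $u$ multiplied by $e^{-1/2100}$.

\medskip
\textbf{Step 5: The initial state.} Let $\omega_x$ be the marginal of $\omega$ on the first $x$ qubits. A traceless Hermitian operator $A$ satisfies $\|A\|_2^2\le\|A\|_1^2/2$, and partial traces contract the trace norm. Hence, initially,
\begin{equation}
B_x\le N_x=2^x\|\omega_x-I/2^x\|_2^2\le2^x\varepsilon^2/2 .
\end{equation}
We may therefore start with $u=\varepsilon^2$. After $s$ steps,
\begin{equation}\label{eq:weights}
\sum_{P\ne I}\E_{\bm\theta}\big[\Tr(P\Phi(\omega))^2\big]=N_n\le15+d\kappa_s .
\end{equation}
Together with Eq.~\eqref{eq:parseval}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{ap:general}

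\textbf{Part (a).} Suppose that $0\le E_\pm\le I$ and $\Tr E_\pm\le r$. Since $\Tr(E_+E_-)\ge0$,
\begin{equation}\label{eq:diff}
\|E_+-E_-\|\le1,\qquad|\Tr(E_+-E_-)|\le r,\qquad\|E_+-E_-\|_2^2\le2r .
\end{equation}
By Lemma~\ref{lem:1}(ii), these bounds apply to $D=\Phi_+^\dagger(\sigma)-\Phi_-^\dagger(\sigma)$. We have $\partial\cL^\times=-\frac1m\sum_i\Tr(D\psi_i)$. Independence of the inputs and Lemma~\ref{lem:1}(i) give Eqs.~\eqref{eq:mean} and~\eqref{eq:var}. If $a=0$, then $\Tr D=0$ and $G$ is constant, so the Haar mean of $\partial\cL$ vanishes.

Now take Haar inputs. Write $\partial\Tr[\Phi(\psi)\Phi(\phi)]=\Tr[H(\psi\otimes\phi)]$, where
\begin{equation}
H=\tfrac12\big[(\Phi_+^\dagger-\Phi_-^\dagger)\otimes\Phi^\dagger+\Phi^\dagger\otimes(\Phi_+^\dagger-\Phi_-^\dagger)\big](F).
\end{equation}
Unital completely positive maps contract the operator norm. Hence $\|H\|\le2$ and $\|H\|_2^2\le4d^2$. Put $\rho=\Phi(I/d)$ and $\rho_\pm=\Phi_\pm(I/d)$. Then $\Tr[H(\psi\otimes I/d)]=\Tr(D_1\psi)$, where
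\begin{equation}
D_1=\tfrac12\big[\Phi_+^\dagger(\rho)+\Phi^\dagger(\rho_+)\big]-\tfrac12\big[\Phi_-^\dagger(\rho)+\Phi^\dagger(\rho_-)\big].
\end{equation}
Equation~\eqref{eq:diff} gives $\|D_1\|_2^2\le2r$. In terms of $\chi_i=\psi_i-I/d$,
\begin{equation}
\partial\cL-\E\,\partial\cL=\frac1m\sum_i\Tr\Big[\Big(2\big(1-\tfrac1m\big)D_1-D\Big)\chi_i\Big]+\frac2{m^2}\sum_{i<j}\Tr[H(\chi_i\otimes\chi_j)].
\end{equation}
Distinct summands are uncorrelated, because the $\chi_i$ are independent and centered. By Eq.~\eqref{eq:haarvar}, the covariance of $\chi_i$ on the space of Hermitian operators is at most $1/[d(d+1)]$ times the identity. The operator in the first sum has squared Hilbert--Schmidt norm at most $18r$. Using $(m-1)/m^2\le1/4$, we obtain
\begin{equation}
\Var(\partial\cL)\le\frac{18r}{m\,d(d+1)}+\frac{2(m-1)}{m^3}\cdot\frac{4}{(d+1)^2}\le\frac{20r}{m\,d(d+1)} .
\end{equation}

\medskip
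\textbf{Part (b).} Fix $\bm\theta$, $k$ and $u>0$. Equation~\eqref{eq:mgf} and independence give $\E e^{mdC_\pm/2}\le e^{mr}$. By Markov's inequality,
\begin{equation}
\Pr\Big[C_\pm>\frac{2r}d+\frac{2u}{md}\Big]\le e^{-u}.
\end{equation}

For $m\ge2$ we use Hoeffding's pairing argument~\cite{Hoeffding}. Put $\nu=\lfloor m/2\rfloor\ge m/3$. Then $\nu G_\pm$ is the average, over all permutations $\pi$ of the samples, of
\begin{equation}
\sum_{l=1}^{\nu}\Tr\big[\Phi_\pm^\dagger\big(\Phi(\psi_{\pi(2l)})\big)\,\psi_{\pi(2l-1)}\big].
\end{equation}
For fixed $\pi$, condition on the states $\psi_{\pi(2l)}$ and apply Eq.~\eqref{eq:mgf} to each of the other states. Convexity of the exponential then gives $\E e^{\nu dG_\pm/2}\le e^{\nu r}$. Hence
\begin{equation}
\Pr\Big[G_\pm>\frac{2r}d+\frac{6u}{md}\Big]\le e^{-u}.
\end{equation}
By Eq.~\eqref{eq:grad}, $|\partial_k\cL|\le\max G_\pm+\max C_\pm\le4r/d+8u/(md)$, except with probability $4e^{-u}$.

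Take the grid with $13p$ equally spaced values of each angle, and set $u=p\ln(13p)+\ln(4p/\delta)$. With probability at least $1-\delta$, the last bound holds for all $k$ at all $(13p)^p$ grid points.

The function $f=\partial_k\cL$ is a trigonometric polynomial of degree at most $2$ in each angle. Bernstein's inequality states that a trigonometric polynomial $t$ of degree $\ell$ satisfies $\|t'\|_\infty\le\ell\|t\|_\infty$. Thus $\|\partial_jf\|_\infty\le2\|f\|_\infty$ for every $j$. Each point lies within $\pi/(13p)<1/(4p)$ of a grid point in every coordinate. Therefore
\begin{equation}
\|f\|_\infty\le\max_{\rm grid}|f|+\tfrac12\|f\|_\infty ,
\end{equation}
which proves Eq.~\eqref{eq:sup}.

\medskip
\textbf{Part (c).} Let $L=1$, let $V_1$ consist of $R_Y$ rotations, and let $W$ move qubit $x$ to position $x-a$ modulo $n+a$. Let every target state be $|0\rangle^{\otimes n}$. For $sa\le n$ and all angles zero, the channel is
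\begin{equation}
\psi\mapsto\Tr_{1,\dots,sa}(\psi)\otimes|0\rangle\langle0|^{\otimes sa}.
\end{equation}
Vary only the angle $\theta$ on qubit $x+a$ in the last step, where $1\le x\le n$. This applies $R_Y(\theta)$ to output qubit $x$. Hence $G$ is constant in $\theta$ and $\partial\cL=\partial\cL^\times$.

If $sa<n$, take $x=1$ and $\theta=0$. Then $\Phi_\pm^\dagger(\sigma)=I^{\otimes sa}\otimes|\mp\rangle\langle\mp|\otimes|0\rangle\langle0|^{\otimes(n-sa-1)}$. These are mutually orthogonal projectors of rank $r$, so $\Tr D=0$ and $\|D\|_2^2=2r$. Equation~\eqref{eq:haarvar} gives equality in Eq.~\eqref{eq:var}.

If $1\le sa\le n$, take $x=n$. Then $\E C=(r/d)\cos^2(\theta/2)$, so $\E\,\partial\cL=(r/d)\sin\theta$. At $\theta=\pi/2$ this gives equality in Eq.~\eqref{eq:mean}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\textbf{Mean.} Both $\cL$ and $\cL^\times$ are periodic in each angle, so their derivatives have mean zero.

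\medskip
\textbf{Variance.} Put $\hat\omega=\frac1m\sum_i\psi_i$. For each data Pauli string $P$, put $c_P=\Tr[P\Phi(\hat\omega)]$ and $\sigma_P=\Tr(P\sigma)$. Then
\begin{equation}
C=\frac1d+\frac1d\sum_{P\ne I}\sigma_Pc_P,\qquad|\sigma_P|\le1,\qquad\sum_P\sigma_P^2\le d .
\end{equation}
Up to phases,
\begin{equation}\label{eq:twirl}
X\,R_Y(\beta)R_X(\alpha)=R_Y(-\beta)R_X(\alpha+\pi),\qquad
Y\,R_Y(\beta)R_X(\alpha)=R_Y(\beta+\pi)R_X(\alpha).
\end{equation}
Also, $W$ maps Pauli strings to Pauli strings. Conjugating the output by any data Pauli string is therefore equivalent to a measure-preserving change of the angles in the last layer. For $P\ne Q$, choose a string that commutes with one of them and anticommutes with the other. The corresponding change of angles reverses the sign of $c_Pc_Q$, so $\E_{\bm\theta}c_Pc_Q=0$. Since $c_I=1$, we conclude that
\begin{equation}\label{eq:varC}
\E_{\bm\theta}C=\frac1d,\qquad\Var C=\frac1{d^2}\sum_{P\ne I}\sigma_P^2\,\E c_P^2 .
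\end{equation}

For fixed angles, apply Lemma~\ref{lem:1}(i) to $O=\Phi^\dagger(P)$, which satisfies $\|O\|\le1$ and $\|O\|_2^2\le d$. This gives
\begin{equation}
\E_\psi c_P^2\le\Tr[P\Phi(\omega)]^2+\frac1m\Big(\frac1{d+1}+4\zeta\Big).
\end{equation}
Insert this into Eq.~\eqref{eq:varC}. For the first term use $\sigma_P^2\le1$ and Eq.~\eqref{eq:weights}. For the second use $\sum_P\sigma_P^2\le d$. We obtain
\begin{equation}
\Var C\le\frac{15+d\kappa_s}{d^2}+\frac1{md}\Big(\frac1{d+1}+4\zeta\Big)\le\frac{16}{d^2}+\frac1d\Big(\kappa_s+\frac{4\zeta}m\Big).
\end{equation}
As a function of one angle $\theta$, we have $C=A_0+A_1\cos\theta+A_2\sin\theta$. Thus $\E_\theta(\partial C)^2=\Var_\theta C$. By the law of total variance, $\Var(\partial\cL^\times)=4\,\E(\partial C)^2\le4\Var C$. This proves Eq.~\eqref{eq:mainvar}.

\medskip
\textbf{Full gradient.} Shifted angles are again uniform, so $\E C_\pm=1/d$. For $m\ge2$, independence of the inputs and Lemma~\ref{lem:2} give
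\begin{equation}
\E G_\pm=\E_{\bm\theta}\Tr[\Phi_\pm(\omega)\Phi(\omega)]\le\tfrac12\E_{\bm\theta}\Tr\big[\Phi_\pm(\omega)^2+\Phi(\omega)^2\big]\le\frac{16}d+\kappa_s .
\end{equation}
By Eq.~\eqref{eq:grad}, $|\partial\cL|\le G_++G_-+C_++C_-$ and $|\partial\cL|\le2$. These two bounds prove Eq.~\eqref{eq:mainabs}.

\medskip
\textbf{Optimality.} Let $n\ge2$, $a=1$ and $L=2$, and fix the inputs. At the start of step $s$, the string $Z_{n+1}$ has weight $1$. By Eq.~\eqref{eq:chain}, the first layer sends weight $1/4$ from it to $Z_nX_{n+1}$ and weight $1/2$ to $Z_nY_{n+1}$. The next rotations send weight
\begin{equation}
\frac14\Big(\frac14\cdot\frac12+\frac12\cdot\frac14\Big)=\frac1{16}
\end{equation}
from these contributions to $X_nZ_{n+1}$. The last CZ layer maps this string to $Q=Z_{n-1}X_n$. All other contributions are nonnegative, so $\E_{\bm\theta}c_Q^2\ge1/16$. The same calculation with input $\omega$ gives $\E\|\Phi(\omega)-I/d\|_1^2\ge1/16$, as stated in the main text.

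Let every target state be $|0\rangle^{\otimes(n-1)}|+\rangle$, so that $\sigma_Q=1$. Let $\theta$ be the last $R_Y$ angle on qubit $n$. Since $X_nZ_{n+1}$ anticommutes with $Y_n$, the coefficient $c_Q$ is a linear combination of $\cos\theta$ and $\sin\theta$. Hence $\E(\partial c_Q)^2=\E c_Q^2$. The changes of angles in Eq.~\eqref{eq:twirl} alter $\partial_\theta$ by at most a sign, and this sign is the same for all strings. The derivatives $\partial c_P$ are therefore mutually orthogonal as well. It follows that
\begin{equation}
\Var(\partial\cL^\times)=\frac4{d^2}\sum_{P\ne I}\sigma_P^2\,\E(\partial c_P)^2\ge\frac1{4d^2}.
\end{equation}
\qed

\section{Proof of Theorem~\ref{thm:train}}\label{ap:train}

A SWAP test on states with overlap $f$ returns $0$ with probability $(1+f)/2$. Its relative entropy from a fair bit is at most its $\chi^2$ divergence, which equals $f^2$. By Pinsker's inequality, $q$ independent tests are within total variation distance $f\sqrt{q/2}$ of $q$ fair bits.

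Define a \emph{reference run} with the same optimizer, in which every test outcome is replaced by an independent fair bit. The \emph{history} consists of $\bm\theta^0$, the inputs, the private randomness and the test outcomes so far. Given the history, the distance between the real and reference laws of the outcomes in round $j$ is at most
\begin{equation}
t_j=\sqrt{\frac q2}\,\Big(\sum_{i<i'}\Tr[\Phi(\psi_i)\Phi(\psi_{i'})]+\sum_{i,i'}\Tr[\Phi(\psi_i)\phi_{i'}]\Big).
\end{equation}
Here $\Phi$ is the channel and $\phi_{i'}$ are the targets chosen in that round. This follows from subadditivity of total variation over independent tests. If copies of the post-measurement states are used, first condition on the ancilla records and then average. The bound is linear in each overlap, so the result is the same.

In the reference run, the optimizer's choices are independent of $\bm\theta^0$ and of the inputs. Conditional on these choices, $\bm\theta^0+\bm\Delta_j$ is uniform and independent of the inputs. Lemma~\ref{lem:2} with $\varepsilon=0$ and the first identity in Eq.~\eqref{eq:varC} therefore give
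\begin{equation}
\E_{\rm ref}\,t_j\le\sqrt{\frac q2}\,\Big(\frac{m^2}2\cdot\frac{16}d+\frac{m^2}d\Big)\le\frac{7m^2\sqrt q}d .
\end{equation}

For $0\le j\le J$, consider the run that uses fair bits in rounds $1,\dots,j$ and real tests afterwards. Runs $j-1$ and $j$ both have the reference history before round $j$, and they follow the same rules after that round. Their complete histories are thus within total variation distance $\E_{\rm ref}\,t_j$. Summing over $j$, the real and reference histories are within distance $\eta$.

In the reference run, $\bm\theta^*$ is uniform and independent of the inputs. By Eq.~\eqref{eq:varC}, the expected overlap of the output with any fixed state is then $1/d$. Each visited point is also uniform in that run. Equation~\eqref{eq:mainabs}, Markov's inequality and a union bound show that some gradient component at a visited point exceeds $g$ with probability at most $34Jp/(dg)$. Passing to the real run changes the probability of any event, and the expectation of any $[0,1]$-valued function, by at most $\eta$. This proves all three statements. \qed

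\end{document}
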